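\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Derivation of the Higher-Order Expansion and Bartlett Correction of Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing and maximizing a statistical functional over a divergence ball around the data produces a confidence interval. For von Mises functionals, He and Lam expanded the endpoints of this distributionally robust optimization (DRO) interval to third order, and found its coverage probability up to an error $O(n^{-3/2})$. Their derivation iterates the Karush-Kuhn-Tucker conditions, then computes four cumulants with the help of computer algebra. We give short proofs of both results, with the same error rates. The endpoints follow from one explicit feasible point and one convexity inequality. The coverage formula follows from splitting the empirical process along the first influence function, after which the whole calculation can be displayed and checked by hand. The splitting also shows why the third-order influence function is absent from the Bartlett correction.
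\end{abstract}

\section{Introduction}

We consider confidence intervals (CIs) for a real functional $\psi(P_0)$, based on i.i.d.\ observations $X_1,\dots,X_n$ from $P_0$ with empirical distribution $\hat P$. Divergence-based distributionally robust optimization (DRO) takes as endpoints the optimal values $\psi_{\min}$ and $\psi_{\max}$ of
\begin{equation}\label{eq:DRO}
\begin{array}{ll}
\min/\max_{L\ge0} & \psi(\hat PL)\\
\text{subject to} & \hat E\phi(L)\le \dfrac{q}{2n},\qquad \hat EL=1,
\end{array}
\end{equation}
where $\hat E$ is expectation under $\hat P$ and $\phi$ is convex. The choice $\phi(x)=x-1-\log x$ gives empirical likelihood (EL). \citet{HL} proved an expansion of the two optimal values with residual $O_p(n^{-2})$ (their Theorem 3). Assuming that an Edgeworth expansion is valid, they deduced the $n^{-1}$ term of the coverage probability (their Theorems 4 and 13). This term determines the Bartlett-type correction of $q$.

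Our goal is a simpler proof of both theorems. For the first, He and Lam establish the Karush-Kuhn-Tucker (KKT) conditions, bound two multipliers, and expand the multipliers and the optimizer by repeated substitution, the optimizer to third order. We do not study the optimizer at all. We write down a feasible point with two terms, and show by strong convexity that its optimality gap is controlled by the \emph{square} of its error in the stationarity equation.

For the second theorem, they expand four moments of a studentized statistic and several mixed moments, and convert these to cumulants and then to a coverage formula in Mathematica. We instead expand the expectation of one smooth test function of the signed root, and separate the empirical process into its component along the first influence function and an orthogonal remainder. Beyond the classical expansion for a sample mean, only two non-Gaussian corrections are needed. All other terms are evaluated by pairing factors of the remainder. No result of \citet{HL} is used. Like them, we take the existence of an Edgeworth expansion as a hypothesis.

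The paper is arranged as follows. Section \ref{sec:lit} discusses earlier work. Sections \ref{sec:exp} and \ref{sec:cov} state the two theorems, and Sections \ref{sec:pf1} and \ref{sec:pf2} prove them. The Appendix proves three elementary probabilistic lemmas.

\section{Literature Review}\label{sec:lit}

\subsection{Distributionally Robust Optimization}
Small-radius expansions for Kullback-Leibler balls appear in \citet{Lam}. For general divergences, first-order expansions have been proved by matching an explicit feasible perturbation with an upper bound; see \citet{DGN} and \citet[Theorem 8.4]{KSW}. Our first proof carries this strategy two orders further, for a nonlinear objective. That an approximate optimizer determines the optimal value to about twice its own order is a familiar principle of perturbation analysis \citep{BS}, known in physics as Wigner's $2n+1$ rule. \citet[Remark 3.6]{Sau} observes a related simplification for Wasserstein balls. In statistics, a related idea is to replace all reweightings by one least favorable curve \citep{DR,LY}.

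\subsection{Bartlett Correction and Edgeworth Expansion}
\citet{DHR} proved that EL is Bartlett correctable for smooth functions of means, and their formula already involves the Hessian projected orthogonally to the gradient. \citet{Cor} determined which divergences are correctable. For general functionals, the formulas below are due to \citet{HL}, whose proof is the only earlier one we know.

Our probabilistic tools are classical. Computing Edgeworth terms from conditional moments given the leading linear term is described by \citet{Rot}, and expansions for smooth test functions are studied by \citet{GH}. Lemma \ref{lem:mom} uses the counting argument of von Mises \citep[see][Chapter 6]{Ser}. The pairing rule in Lemma \ref{lem:test} is a form of Wick's formula for the limit of a symmetric statistic \citep{DM}. For the separate question of when Edgeworth expansions are valid, see \citet{BG} and \citet{BlG}.

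\section{Asymptotic Expansion for DRO}\label{sec:exp}

Write $\hat f,\hat B,\hat T$ for the first three influence functions of $\psi$ at $\hat P$, and $f,B,T$ for those at $P_0$. For a kernel $K$ and signed measures $Q_i$, let $K[Q_1,\dots,Q_j]=\int K\,dQ_1\cdots dQ_j$, abbreviated to $K[Q^j]$ when all $Q_i=Q$. A function $u$ in a slot stands for the measure $u\hat P$ if the kernel has a hat, and for $uP_0$ otherwise. We write $Bu=B[\cdot,u]$. The norm $\|\cdot\|_p$ is always the $L^p$ norm under $\hat P$ or its powers. Since atoms of $\hat P$ have mass at least $1/n$,
\begin{equation}\label{eq:sup}
\|u\|_\infty\le n^{1/p}\|u\|_p .
\end{equation}
We call $u$ feasible if $L=1+u$ is feasible in \eqref{eq:DRO}. The next two assumptions are Assumptions 1 and 2 of \citet{HL}, with moments understood as absolute moments, as in their proof.

\begin{assumption}\label{a:psi}
The kernels $\hat f,\hat B,\hat T$ are symmetric and have mean zero under $\hat P$ in each variable. The quantities $\|\hat f\|_5$, $\|\hat B\|_5$, $\|\hat T\|_5$ and $1/\|\hat f\|_2$ are $O_p(1)$. Uniformly over feasible $u$,
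\[
\mathcal R(u):=\psi(\hat P(1+u))-\psi(\hat P)-\hat f[u]-\tfrac12\hat B[u^2]-\tfrac16\hat T[u^3]=O_p(n^{-2}).
\]
\end{assumption}

\begin{assumption}\label{a:phi}
The function $\phi$ is convex, is $C^5$ on $(0,\infty)$, and has $\phi(1)=\phi'(1)=0$. For some $\delta>0$, we have $\phi''(x)\ge\delta$ whenever $x>0$ and $\phi(x)\le q/2$.
\end{assumption}

Put $a=\phi'''(1)/\phi''(1)$, $b=\phi^{(4)}(1)/\phi''(1)$, $r=\sqrt{q/(n\phi''(1))}$, and
\begin{gather*}
\hat\kappa_2=\hat E\hat f^2,\qquad \hat\gamma=\hat E\hat f^3,\qquad \hat\mu_4=\hat E\hat f^4,\qquad \hat\mu_{3,c}=\hat T[\hat f,\hat f,\hat f],\\
\hat\mu_{2,a}=\hat E(\hat B\hat f)^2,\qquad \hat\mu_{2,b}=\hat E(\hat f^2\,\hat B\hat f),\qquad \hat\mu_{2,c}=\hat E(\hat f\,\hat B\hat f).
\end{gather*}

\begin{thm}[He and Lam]\label{thm:exp}
Under Assumptions \ref{a:psi} and \ref{a:phi}, $\psi_{\max}$ (upper signs) and $\psi_{\min}$ (lower signs) equal
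\[
\psi(\hat P)\pm\hat C_1r+\hat C_2r^2\pm\hat C_3r^3+O_p(n^{-2}),
\]
where $\hat C_1=\hat\kappa_2^{1/2}$, $\hat C_2=(\frac12\hat\mu_{2,c}-\frac a6\hat\gamma)/\hat\kappa_2$ and
\[
\hat C_3=\hat\kappa_2^{-3/2}\Big\{\frac{\hat\mu_{3,c}}6+\frac{\hat\mu_{2,a}}2-\frac a2\hat\mu_{2,b}+\frac{a^2}8(\hat\mu_4-\hat\kappa_2^2)-\frac b{24}\hat\mu_4-2\hat\kappa_2\hat C_2^2\Big\}.
\]
\end{thm}

Expanding $\hat C_2^2$ gives the formula as printed in \citet{HL}.

\section{Coverage Error Reduction}\label{sec:cov}

\subsection{Assumptions}
Let $\eps=n^{-1/2}$, $G=\sqrt n(\hat P-P_0)$ and $S=\sqrt n(\psi(\hat P)-\psi(P_0))$. We write $Gu=\int u\,dG$ and $BG=B[\cdot,G]$. Moments and coefficients without hats are taken at $P_0$. Let $\mathcal K_p$ be the class of kernels with $E|K(X_{i_1},\dots,X_{i_j})|^p<\infty$ for all indices, distinct or not.

\begin{assumption}\label{a:tail}
There are a symmetric kernel $\hat U$ of four variables and a constant $M$ such that, with probability $1-O(n^{-3/2})$,
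\[
\sup_{u\text{ feasible}}\big|\mathcal R(u)-\tfrac1{24}\hat U[u^4]\big|\le Mn^{-2},\qquad \|\hat f\|_6^6+\|\hat U\|_2^2\le Mn^{1/5}.
\]
\end{assumption}

\begin{assumption}\label{a:pop}
The kernels $f,B,T\in\mathcal K_{12}$ are symmetric and have mean zero under $P_0$ in each variable, $\kappa_2>0$, and
\begin{align*}
S&=Gf+\tfrac\eps2B[G^2]+\tfrac{\eps^2}6T[G^3]+\eps^3R_0,\\
\hat f&=(1-\hat E)\big(f+\eps BG+\tfrac{\eps^2}2T[\cdot,G,G]\big)+\eps^3R_1,\\
\hat B(x,y)&=B(x,y)+\eps\{T[\cdot,\cdot,G](x,y)-BG(x)-BG(y)\}+\eps^2R_2(x,y),\\
\hat T&=T+\eps R_3,
\end{align*}
where $ER_j(X_{i_1},\dots,X_{i_j})^{12}=O(1)$ uniformly in the indices.
\end{assumption}

To define the signed root, let $\hat C_4$ be any statistic that lies within a constant of $\hat U[\hat f,\hat f,\hat f,\hat f]/(24\hat\kappa_2^2)$ with probability $1-O(n^{-3/2})$. For $c\in\mathbb R^4$ with $c_1>0$, let
\[
\Gamma_c(x)=c_1x-c_2x^2+c_3x^3-c_4x^4,
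\]
and let $\Gamma_c^-$ be the fourth-degree Taylor polynomial at $0$ of its inverse. Set
\[
\hat c=(\hat C_1,\eps\hat C_2,\eps^2\hat C_3,\eps^3\hat C_4),\qquad W_n=\Gamma^-_{\hat c}(S),
\]
with $W_n$ arbitrary if $\hat\kappa_2=0$. Let $\Phi$ and $\nu$ be the standard normal distribution function and density.

\begin{assumption}\label{a:edge}
There are polynomials $p_1,p_2$ such that, uniformly for $z$ in compact sets,
\[
P(W_n\le z)=\Phi(z)+\{\eps p_1(z)+\eps^2p_2(z)\}\nu(z)+O(\eps^3).
\]
\end{assumption}

These conditions follow from those of \citet[Theorem 13]{HL}, as we now explain.

Their Assumption 11 lets empirical moments grow like $n^{\delta'}$, and it implies Assumption \ref{a:tail} when $\delta'\le1/5$. They require $D_1\delta'<1/2$, where the unspecified constant $D_1$ counts the factors in the coefficients of $W_n$. That count is at least $5/2$, since $\hat C_2/\hat C_1^3$ already contains $\hat\kappa_2^{-5/2}$.

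Assumption \ref{a:pop} lists the expansions in their Theorem 13. The moment bounds are read as including repeated arguments, which is needed for the diagonal moments in the conclusion to make sense. On two points where their Section 10 has misprints, we follow their Appendix C: the kernels in the expansion of $\hat f$ are evaluated at $P_0$, and $W_n$ is a polynomial in $\psi(\hat P)-\psi(P_0)$ rather than in its negative.

Assumption \ref{a:edge} is their Assumption 12 without the requirement that $p_1,p_2$ be given by cumulants. They specify $\hat C_4$ only as the next coefficient in Theorem \ref{thm:exp}, and \eqref{eq:four} below shows that this coefficient is one of our admissible choices.

\subsection{The Coverage Formula}
Let $\mu_{2,d}=EB(X_1,X_1)$, $\mu_{1,2,d}=Ef(X_1)B(X_1,X_1)$ and $\mu_{2,2}=EB(X_1,X_2)^2$.

\begin{thm}[He and Lam]\label{thm:cov}
Under Assumptions \ref{a:psi}, \ref{a:phi} and \ref{a:tail}--\ref{a:edge}, with $x=\sqrt{q/\phi''(1)}$,
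\[
P(\psi_{\min}\le\psi(P_0)\le\psi_{\max})=P(\chi_1^2\le x^2)+n^{-1}A(x)\nu(x)+O(n^{-3/2}),
\]
where
\begin{align*}
-36\kappa_2^3A(x)={}&(a+2)^2\gamma^2x^5\\
&+\big\{4(a+1)(a+2)\gamma^2+3(b-3a^2-4a-2)\kappa_2\mu_4\\
&\qquad+9(a+2)^2\kappa_2^3+6(a+2)\gamma(\mu_{2,c}-\kappa_2\mu_{2,d})\big\}x^3\\
&+\big\{18\kappa_2\mu_4-12\gamma^2+36\kappa_2(\mu_{2,a}+2\mu_{2,b})-36\gamma\mu_{2,c}-9\mu_{2,c}^2\\
&\qquad-18\kappa_2\mu_{2,c}\mu_{2,d}+9\kappa_2^2(\mu_{2,d}^2-2\mu_{2,2}-4\mu_{1,2,d})\big\}x .
\end{align*}
The same expansion holds uniformly over all smaller positive values of $q$.
\end{thm}

Rescaling $\psi$ changes neither the coverage nor $A$, so we may take $\kappa_2=1$. Put
\begin{equation}\label{eq:beta}
\beta_1=\mu_{2,d}-\mu_{2,c},\quad \beta_2=\mu_{1,2,d}-2\mu_{2,b}+\gamma\mu_{2,c},\quad \beta_3=\mu_{2,2}-2\mu_{2,a}+\mu_{2,c}^2 .
\end{equation}
The formula for $A$ then becomes the following, which is the form we prove:
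\begin{equation}\label{eq:A}
\begin{split}
-\frac{A(x)}x={}&\Big(\frac{\beta_1}2-\frac{a+2}6\gamma x^2\Big)^2+\frac{\mu_4}2-\frac{\gamma^2}3-\beta_2-\frac{\beta_3}2\\
&+\Big\{\frac{(a+1)(a+2)}9\gamma^2+\frac{(a+2)^2}4+\frac{b-3a^2-4a-2}{12}\mu_4\Big\}x^2 .
\end{split}
\end{equation}
The right side is free of $x$ for every functional exactly when $a=-2$ and $b=6$. This is the criterion for Bartlett correctability of \citet{Cor} and \citet{HL}. For any $\phi$, we recover the corrected ball size.

\begin{corollary}
Let $z>0$ satisfy $P(\chi_1^2\le z^2)=1-\alpha$, and let the assumptions of Theorem \ref{thm:cov} hold for some $q>\phi''(1)z^2$. Then \eqref{eq:DRO} with $q_n=\phi''(1)z^2\{1-A(z)/(nz)\}$ gives a CI with coverage $1-\alpha+O(n^{-3/2})$.
\end{corollary}
\begin{proof}
Here $x=z-A(z)/(2n)+O(n^{-2})$, so $P(\chi_1^2\le x^2)=1-\alpha-n^{-1}A(z)\nu(z)+O(n^{-2})$.
\end{proof}

\section{Technical Developments for DRO Expansion}\label{sec:pf1}

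Dividing $\phi$ and $q$ by $\phi''(1)$, we assume from now on that $\phi''(1)=1$, so that $\delta\le1$. In this section everything refers to $\hat P$, including inner products and gradients, and we drop the hats on kernels and moments. With $D(u)=\hat E\phi(1+u)$, the constraints on $u\ge-1$ are $\hat Eu=0$ and $D(u)\le r^2/2$.

Since $\phi\ge0$, a feasible $u$ has $\phi(1+u)\le q/2$ pointwise. By Assumption \ref{a:phi}, for feasible $u$ and $v$ with $v>-1$,
\begin{equation}\label{eq:convex}
D(u)\ge D(v)+\ip{\phi'(1+v)}{u-v}+\tfrac\delta2\|u-v\|_2^2 .
\end{equation}
Points where $u=-1$ are covered because $\phi(0)\ge\phi(0+)$. Taking $v=0$ shows that the feasible set lies in the ball $\|u\|_2\le r/\sqrt\delta$.

\begin{lem}\label{lem:det}
Let $F(u)=\ip fu+\frac12\ip u{Bu}+\Theta(u)$, where $f$ and the symmetric kernel $B$ have mean zero in each variable, $\|f\|_2=1$, and $\|f\|_5,\|B\|_{5/2}\le M$. Suppose that $\Theta$ and $\nabla\Theta$ vanish at $0$, and that $\|\nabla^2\Theta(u)\|_{\rm op}\le M\|u\|_2$ on the above ball. Put
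\[
w=Bf-\tfrac a2(f^2-1),\qquad C_3^\circ=\tfrac12\|w\|_2^2-\tfrac b{24}\mu_4-2C_2^2 .
\]
For $n\ge n_0$, the maximum and minimum of $F$ over feasible $u$ are
\[
\pm r+C_2r^2\pm C_3^\circ r^3+\Theta(\pm rf)+O(r^4).
\]
Here $n_0$ and the implied constant depend only on $M$, $\phi$, $\delta$ and an upper bound for $q$.
\end{lem}

\begin{proof}
Replacing $F$ by $-F$ changes the signs of $f$, $C_2$ and $\Theta$ and preserves $w$, so it suffices to treat the maximum.

\emph{A feasible point.} Let $v=tf+t^2w$ with $0\le t\le2r$, so that $\hat Ev=0$. The envelope $\Lambda=|f|+|w|^{1/2}$ has $\|\Lambda\|_5=O(1)$, and hence $\|t\Lambda\|_\infty=O(n^{-3/10})$ by \eqref{eq:sup}. Taylor's theorem therefore gives, pointwise,
\begin{align}
2\phi(1+v)&=t^2f^2+t^3\big(2fw+\tfrac a3f^3\big)+t^4\big(w^2+af^2w+\tfrac b{12}f^4\big)+O(t^5\Lambda^5),\label{eq:t0}\\
\phi'(1+v)&=tf+t^2\big(Bf+\tfrac a2\big)+O(t^3\Lambda^3).\label{eq:t1}
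\end{align}
Since $\ip fw=\mu_{2,c}-\frac a2\gamma$, averaging \eqref{eq:t0} yields
\[
2D(v)=t^2+4C_2t^3+dt^4+O(t^5),\qquad d=\|w\|_2^2+a\ip{f^2}w+\tfrac b{12}\mu_4 .
\]
By continuity we can fix $t\in(0,2r)$ with $2D(v)=r^2$. Then $v$ is feasible, and
\begin{align*}
r&=t+2C_2t^2+(\tfrac d2-2C_2^2)t^3+O(r^4),\\
r+C_2r^2&=t+3C_2t^2+(\tfrac d2+2C_2^2)t^3+O(r^4),\\
F(v)&=t+3C_2t^2+\ip{Bf}wt^3+\Theta(rf)+O(r^4).
\end{align*}
The last line uses $\|v-rf\|_2=O(r^2)$ and $\|\nabla\Theta\|_2=O(r^2)$ on the ball. Subtracting the last two lines and using $\ip{Bf-\frac a2f^2}w=\|w\|_2^2$ shows that $F(v)$ has the claimed expansion.

\emph{Its optimality gap.} As $(t\Lambda)^3\le(t\Lambda)^{5/2}$, the remainder in \eqref{eq:t1} has $L^2$ norm $O(r^{5/2})$. Also $\nabla F(v)=f+tBf+O(r^2)$ in $L^2$. Thus
\[
\phi'(1+v)=t\nabla F(v)+\tfrac a2t^2+R,\qquad \|R\|_2=O(r^{5/2}).
\]
Let $u$ be feasible and $h=u-v$, so that $\hat Eh=0$ and $D(u)\le D(v)$. The Hessian of $F$ is bounded on the ball, so \eqref{eq:convex} gives, for large $n$,
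\begin{align*}
t\{F(u)-F(v)\}&\le\ip{t\nabla F(v)}h+O(t)\|h\|_2^2\\
&\le\|R\|_2\|h\|_2-\tfrac\delta4\|h\|_2^2\le\|R\|_2^2/\delta=O(r^5).
\end{align*}
Since $t\sim r$, we conclude that $F(u)\le F(v)+O(r^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Divide the cubic polynomial in Assumption \ref{a:psi} by $\hat\kappa_2^{1/2}$, and let $\Theta$ be its cubic part. By Cauchy-Schwarz, Lemma \ref{lem:det} applies with probability arbitrarily close to one when $M$ is large. For the rescaled kernels,
\[
\Theta(\pm rf)=\pm\tfrac16\mu_{3,c}r^3,\qquad \|w\|_2^2=\mu_{2,a}-a\mu_{2,b}+\tfrac{a^2}4(\mu_4-1).
\]
Undoing the rescaling gives the theorem.
\end{proof}

\section{Technical Developments for Bartlett Correction}\label{sec:pf2}

We take $\kappa_2=1$ and put $Z=Gf$. From here on $\ip\cdot\cdot$ and the unsubscripted norm $\|\cdot\|$ refer to $L^2(P_0)$. Let $\Pi u=u-\ip u1-\ip uff$. Applied to a kernel, $\Pi$ acts on every variable, and we call $K$ \emph{reduced} if $\Pi K=K$. The calculation rests on the splitting
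\begin{equation}\label{eq:split}
G=ZfP_0+G_\perp,\qquad K[G_\perp^j]=(\Pi K)[G^j].
\end{equation}
For a bivariate kernel, put $\tr K=EK(X_1,X_1)$. Then $\tr\Pi K=\tr K-K[1,1]-K[f,f]$.

\subsection{Technical Lemmas}
The following lemmas are proved in the Appendix. In them, $\xi$ is standard normal and $H_k$ are the Hermite polynomials, so that $H_2=z^2-1$, $H_3=z^3-3z$ and $H_5=z^5-10z^3+15z$.

\begin{lem}\label{lem:mom}
If $p$ is even and $K\in\mathcal K_p$, then $K[G^j]$ is bounded in $L^p$. This remains true, uniformly in the indices, if $K$ has further arguments that are set equal to sample points.
\end{lem}

\begin{lem}\label{lem:event}
Under Assumptions \ref{a:tail} and \ref{a:pop}, there are events $\Omega_n$ of probability $1-O(n^{-3/2})$ on which the bounds in Assumption \ref{a:tail} and in the definition of $\hat C_4$ hold, $|S|\le n^{1/8}$, $\hat\kappa_2\in[\frac12,2]$, and $\|\hat f\|_5$, $\|\hat B\|_3$, $\|\hat T\|_2$ are bounded by a constant.
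\end{lem}

\begin{lem}\label{lem:test}
Let $\ell\in C_c^\infty(\mathbb R)$, and let $K\in\mathcal K_2$ be a reduced kernel of $j$ variables.
\begin{enumerate}
\item[(i)] $E\ell(Z)=E\big[\{1+\eps\frac\gamma6H_3+\eps^2(\frac{\mu_4-3}{24}H_4+\frac{\gamma^2}{72}H_6)\}(\xi)\,\ell(\xi)\big]+O(\eps^3)$.
\item[(ii)] $E[K[G^j]\ell(Z)]=\sigma(K)E\ell(\xi)+O(\eps)$. Here $\sigma(K)$ is the sum, over all pairings of the $j$ arguments, of the mean of $K$ when each pair receives its own independent draw from $P_0$. In particular $\sigma(K)=0$ for odd $j$.
\item[(iii)] If $j=1$, then $E[K[G]\ell(Z)]=\frac\eps2\ip K{f^2}E\ell''(\xi)+O(\eps^2)$.
\item[(iv)] If $j=2$, then $E[(K[G^2]-\tr K)\ell(Z)]=\eps E[f(X_1)K(X_1,X_1)]\,E\ell'(\xi)+O(\eps^2)$.
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem \ref{thm:cov}}

\subsubsection{Reduction to the signed root}
On $\Omega_n$, apply Lemma \ref{lem:det} as before, now including the quartic term of Assumption \ref{a:tail} in $\Theta$. This is allowed because $r\|\hat U\|_2\to0$. The optimal values are therefore
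\begin{equation}\label{eq:four}
\psi(\hat P)+\sum_{k=1}^4\hat C_k(\pm\eps x)^k+O(\eps^4),
\end{equation}
with a nonrandom constant in the remainder. So on $\Omega_n$ the coverage event reads
\[
\Gamma_{\hat c}(-x)+O(\eps^3)\le S\le\Gamma_{\hat c}(x)+O(\eps^3).
\]
On the same event $\hat C_2,\hat C_3=O(1)$ and $\hat C_4=O(n^{1/10})$. With $\eta=n^{-2/5}$, we can thus write $\Gamma_{\hat c}(y)=\eta^{-1}\Gamma_{c'}(\eta y)$ and $\Gamma^-_{\hat c}(y)=\eta^{-1}\Gamma^-_{c'}(\eta y)$ for a bounded $c'$ with $c_1'=\hat C_1$. Hence, for large $n$, $\Gamma^-_{\hat c}$ has slope in $[\frac12,2]$ on $|y|\le n^{1/8}$, and $\Gamma_{\hat c}^-(\Gamma_{\hat c}(\pm x))=\pm x+O(\eta^4)$. As $\eta^4\le\eps^3$, the coverage event on $\Omega_n$ lies between the events $\{|W_n|\le x\mp C\eps^3\}$ for a constant $C$. By Assumption \ref{a:edge}, its probability is
\[
P(\chi^2_1\le x^2)+\sum_{j=1}^2\eps^j\{p_j(x)-p_j(-x)\}\nu(x)+O(\eps^3).
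\]
These bounds are uniform over smaller $q$. It remains to show that $p_1$ is even and that $2p_2=A$.

\subsubsection{Expansion of the signed root}
Insert Assumption \ref{a:pop} and $\hat P=P_0+\eps G$ into the definitions of the empirical moments. A product of $k$ kernels from $\mathcal K_{12}$ lies in $\mathcal K_{12/k}$, so Lemma \ref{lem:mom} and H\"older's inequality bound the remainders in
\begin{align*}
\hat\kappa_2&=1+2\eps Gm_1+\eps^2\{2G(f\,BG)+\|BG\|^2-Z^2+T[f,G,G]\}+O_{L^6}(\eps^3),\\
\hat\gamma&=\gamma+\eps G\{f^3+3B(f^2)-3f\}+O_{L^4}(\eps^2),\\
\hat\mu_{2,c}&=\mu_{2,c}+\eps\{2G(f\,Bf+B^2f)+T[f,f,G]\}+O_{L^4}(\eps^2).
\end{align*}
Here $m_1=\frac12(f^2-1)+Bf$, and $B^2(x,y)=EB(x,X_1)B(X_1,y)$. In the same way $\hat C_3\to C_3$ in probability, and $\hat C_3$ is bounded on $\Omega_n$. Define
\begin{align*}
N(x,y)&=f(x)B(x,y)+\tfrac12\{B^2(x,y)-f(x)f(y)-m_1(x)m_1(y)\},\\
m_2&=f\,Bf+B^2f-\tfrac a6\{f^3+3B(f^2)-3f\}-2C_2m_1 .
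\end{align*}
Expanding the square root in $\hat C_1$ and the quotient in $\hat C_2$, we obtain, with errors that are $o(\eps^2)$ in $L^1(\Omega_n)$,
\begin{equation}\label{eq:c}
\begin{gathered}
S\approx Z+\tfrac\eps2B[G^2]+\tfrac{\eps^2}6T[G^3],\qquad
\hat c_1\approx1+\eps Gm_1+\eps^2\big(N[G^2]+\tfrac12T[f,G,G]\big),\\
\hat c_2\approx\eps C_2+\eps^2\big(Gm_2+\tfrac12T[f,f,G]\big),\qquad \hat c_3\approx\eps^2C_3,\qquad \hat c_4\approx0 .
\end{gathered}
\end{equation}
All coefficients in \eqref{eq:c} are bounded in $L^3$. Put $C_3^\circ=C_3-\mu_{3,c}/6$. With the values \eqref{eq:c}, the equation $\Gamma_{\hat c}(W)=S$ becomes $W=Z+\eps s_1(W)+\eps^2s_2(W)$, where
\begin{align*}
s_1(y)&=\tfrac12B[G^2]-y\,Gm_1+C_2y^2,\\
s_2(y)&=\tfrac16T[(G-yfP_0)^3]-yN[G^2]+y^2Gm_2-C_3^\circ y^3 .
\end{align*}
Its power series solution is $Z+\eps V_1+\eps^2V_2+\cdots$, with
\[
V_1=s_1(Z),\qquad V_2=s_2(Z)+s_1'(Z)V_1 .
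\]
We claim that, for $h\in C_c^\infty(\mathbb R)$,
\begin{equation}\label{eq:taylor}
Eh(W_n)=E\big[h(Z)+\eps V_1h'(Z)+\eps^2\{V_2h'(Z)+\tfrac12V_1^2h''(Z)\}\big]+o(\eps^2).
\end{equation}
On $\Omega_n$ we have $|W_n|\ge|S|/2$, and $\hat c$ stays in a compact subset of $\{c_1>0\}$. We can therefore multiply $h(\Gamma_c^-(y))$ by a fixed smooth cutoff in $(y,c)$ without changing its value at $(S,\hat c)$ on $\Omega_n$, or its values near any point $(z,1,0,0,0)$. The resulting function has bounded derivatives. Replacing $(S,\hat c)$ by \eqref{eq:c} changes its expectation by $o(\eps^2)+O(P(\Omega_n^c))$. Taylor's theorem in $\eps$, with the coefficients in \eqref{eq:c} held fixed, then leaves a remainder of mean $O(\eps^3)$ by the $L^3$ bounds. This proves \eqref{eq:taylor}.

\subsubsection{Averaging over the orthogonal component}
Let $g=\Pi(f^2)=f^2-1-\gamma f$ and $\tau=\|g\|^2=\mu_4-1-\gamma^2$. The kernel $\tilde B=\Pi B$ is
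\[
\tilde B(x,y)=B(x,y)-f(x)Bf(y)-Bf(x)f(y)+\mu_{2,c}f(x)f(y),
\]
so the constants \eqref{eq:beta} are
\[
\beta_1=\tr\tilde B,\qquad\beta_2=Ef(X_1)\tilde B(X_1,X_1),\qquad\beta_3=E\tilde B(X_1,X_2)^2 .
\]
We have $\ip{m_1}f=\frac\gamma2+\mu_{2,c}$ and $\Pi m_1=\frac12g+\Pi(Bf)$. Substituting \eqref{eq:split} into $s_1$ gives
\begin{equation}\label{eq:V1}
V_1=\rho(Z)+\tfrac12(\tilde B[G^2]-\beta_1)-\tfrac12Z\,Gg,\qquad s_1'(Z)=-\zeta Z-G\Pi m_1,
\end{equation}
where
\[
\rho(z)=\frac{\beta_1}2-\frac{a+3}6\gamma z^2,\qquad \zeta=\ip{m_1}f-2C_2=\frac{2a+3}6\gamma .
\]

The terms $V_1^2$ and $V_2$ in \eqref{eq:taylor} are needed only to leading order. Write $V\simeq V'$ if $E[(V-V')\ell(Z)]\to0$ for all $\ell\in C_c^\infty$. This relation is preserved under multiplication by polynomials in $Z$. By Lemma \ref{lem:test}(ii), we may substitute \eqref{eq:split} and pair off the factors $G_\perp$. The kernels that arise are built from at most four factors in $\mathcal K_{12}$, so they lie in $\mathcal K_2$. From \eqref{eq:V1},
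\begin{equation}\label{eq:v1}
V_1^2\simeq v_1(Z),\qquad v_1(z)=\rho(z)^2+\tfrac12\beta_3+\tfrac14\tau z^2 .
\end{equation}
Likewise
\begin{align*}
s_1'(Z)V_1&\simeq-\zeta Z\rho(Z)+\tfrac12\ip{\Pi m_1}gZ,\\
s_2(Z)&\simeq-(\tr\Pi N)Z+\{\ip{m_2}f-N[f,f]-C_3^\circ\}Z^3 .
\end{align*}
The kernel $T$ has disappeared, because it enters only through the odd term $\frac16T[G_\perp^3]$. This explains the higher-order self-normalizing property found by \citet{HL}.

To evaluate the coefficient of $Z^3$, we read off from the definitions that
\begin{align*}
\ip{m_2}f&=\mu_{2,b}+\mu_{2,a}-\tfrac a6(\mu_4+3\mu_{2,b}-3)-2C_2\ip{m_1}f,\\
N[f,f]&=\mu_{2,b}+\tfrac12\mu_{2,a}-\tfrac12-\tfrac12\ip{m_1}f^2,\\
C_3^\circ&=\tfrac12\mu_{2,a}-\tfrac a2\mu_{2,b}+\tfrac{a^2}8(\mu_4-1)-\tfrac b{24}\mu_4-2C_2^2 .
\end{align*}
In the first line minus the other two, $\mu_{2,a}$ and $\mu_{2,b}$ cancel, and the last terms form the square $\frac12\zeta^2$. What remains is
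\[
\lambda=\frac{(a+2)^2}8+\frac{b-3a^2-4a}{24}\mu_4 .
\]
For the coefficient of $Z$, we use $\ip{\Pi(Bf)}g=\mu_{2,b}-\gamma\mu_{2,c}$ and $\|\Pi(Bf)\|^2=\mu_{2,a}-\mu_{2,c}^2$ to get
\begin{align*}
\tfrac12\ip{\Pi m_1}g-\tr\Pi N&=\tfrac12\ip{\Pi m_1}g+\tfrac12\|\Pi m_1\|^2-(\mu_{1,2,d}-\mu_{2,b})-\tfrac12(\mu_{2,2}-\mu_{2,a})\\
&=\tfrac38\tau-\beta_2-\tfrac12\beta_3 .
\end{align*}
Therefore
\begin{equation}\label{eq:v2}
V_2\simeq v_2(Z),\qquad v_2(z)=-\zeta z\rho(z)+\big(\tfrac38\tau-\beta_2-\tfrac12\beta_3\big)z+\big(\tfrac12\zeta^2+\lambda\big)z^3 .
\end{equation}

The term $V_1$ in \eqref{eq:taylor} is needed to one more order. Apply parts (i), (iv) and (iii) of Lemma \ref{lem:test} to its three summands in \eqref{eq:V1}, and use $E\ell^{(k)}(\xi)=E[H_k(\xi)\ell(\xi)]$:
\begin{equation}\label{eq:EV1}
E[V_1h'(Z)]=E\Big[\Big\{\rho(\xi)+\eps\Big(\frac\gamma6\rho(\xi)H_3(\xi)+\frac{\beta_2}2\xi-\frac\tau4\xi H_2(\xi)\Big)\Big\}h'(\xi)\Big]+O(\eps^2).
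\end{equation}

\subsubsection{Obtaining the Edgeworth polynomials}
Assumption \ref{a:edge} and integration by parts give
\[
Eh(W_n)=Eh(\xi)-E[(\eps p_1+\eps^2p_2)(\xi)h'(\xi)]+O(\eps^3).
\]
On the other hand, insert Lemma \ref{lem:test}(i) and \eqref{eq:v1}--\eqref{eq:EV1} into \eqref{eq:taylor}. Under the normal law, $E[H_kh]=E[H_{k-1}h']$ and $E[v_1h'']=E[(\xi v_1-v_1')h']$, so this second expansion has the same form. A polynomial $p$ with $E[p(\xi)h'(\xi)]=0$ for all $h\in C_c^\infty$ is zero, since $p\nu$ must be constant. Comparing the two expansions, we find that $-p_1=\frac\gamma6H_2+\rho$, which is even, and that
\[
-p_2=\frac{\mu_4-3}{24}H_3+\frac{\gamma^2}{72}H_5+\frac\gamma6\rho H_3+\frac{\beta_2}2z-\frac\tau4zH_2+v_2+\frac12(zv_1-v_1').
\]
Because $\rho'=-(\zeta+\frac\gamma2)z$, the terms containing $\rho$ add up to $\frac12z\rho^2+\frac\gamma6z^3\rho$. The leading term of $\frac{\gamma^2}{72}H_5$ completes this square. The terms containing $\tau$ add up to $-\frac\tau8H_3$. Hence
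\begin{align*}
-2p_2={}&z\Big(\rho+\frac\gamma6z^2\Big)^2+\Big(\frac{\gamma^2}4-\frac{\mu_4}6\Big)(z^3-3z)+\frac{\gamma^2}{36}(15z-10z^3)\\
&+(\zeta^2+2\lambda)z^3-\Big(\beta_2+\frac{\beta_3}2\Big)z .
\end{align*}
Here $\rho+\frac\gamma6z^2=\frac{\beta_1}2-\frac{a+2}6\gamma z^2$. Outside the square, the coefficient of $z$ is $\frac{\mu_4}2-\frac{\gamma^2}3-\beta_2-\frac{\beta_3}2$, and the coefficient of $z^3$ is
\[
\zeta^2-\frac{\gamma^2}{36}+2\lambda-\frac{\mu_4}6=\frac{(a+1)(a+2)}9\gamma^2+\frac{(a+2)^2}4+\frac{b-3a^2-4a-2}{12}\mu_4 .
\]
By \eqref{eq:A}, $2p_2=A$. This proves Theorem \ref{thm:cov}.\qed

\begin{thebibliography}{99}
\small
\bibitem[Bennett(1962)]{Ben} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45, 1962.
\bibitem[Bhattacharya and Ghosh(1978)]{BG} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.
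\bibitem[Bonnans and Shapiro(2000)]{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem[Corcoran(1998)]{Cor} S. A. Corcoran. Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika}, 85:967--972, 1998.
\bibitem[DiCiccio et~al.(1991)]{DHR} T. DiCiccio, P. Hall and J. Romano. Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.}, 19:1053--1061, 1991.
\bibitem[DiCiccio and Romano(1990)]{DR} T. DiCiccio and J. Romano. Nonparametric confidence limits by resampling methods and least favorable families. \emph{Int. Statist. Rev.}, 58:59--76, 1990.
\bibitem[Duchi et~al.(2021)]{DGN} J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}, 46:946--969, 2021.
\bibitem[Dynkin and Mandelbaum(1983)]{DM} E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.}, 11:739--745, 1983.
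\bibitem[G\"otze and Bloznelis(2021)]{BlG} F. G\"otze and M. Bloznelis. Edgeworth approximations for distributions of symmetric statistics. arXiv:2102.03589, 2021.
\bibitem[G\"otze and Hipp(1978)]{GH} F. G\"otze and C. Hipp. Asymptotic expansions in the central limit theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 42:67--87, 1978.
\bibitem[He and Lam(2021)]{HL} S. He and H. Lam. Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908, 2021.
\bibitem[Kuhn et~al.(2024)]{KSW} D. Kuhn, S. Shafiee and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.
\bibitem[Lam(2016)]{Lam} H. Lam. Robust sensitivity analysis for stochastic systems. \emph{Math. Oper. Res.}, 41:1248--1275, 2016.
\bibitem[Lee and Young(1999)]{LY} S. M. S. Lee and G. A. Young. Nonparametric likelihood ratio confidence intervals. \emph{Biometrika}, 86:107--118, 1999.
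\bibitem[Rothenberg(1984)]{Rot} T. J. Rothenberg. Approximating the distributions of econometric estimators and test statistics. In \emph{Handbook of Econometrics}, volume 2, chapter 15. North-Holland, 1984.
\bibitem[Sauldubois(2026)]{Sau} N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.
\bibitem[Serfling(1980)]{Ser} R. J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\end{thebibliography}

\appendix
\section{Proofs of Technical Results}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Since $G$ has total mass zero, we may center $K$ under $P_0$ in each integrated variable. The integral is then $n^{-j/2}$ times a sum over $j$ sample indices. Expand its $p$-th power. A term has mean zero if one of its $jp$ summation indices occurs only once and differs from the fixed indices. Only $O(n^{jp/2})$ terms remain, and their means are bounded by H\"older's inequality.
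\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
By Lemma \ref{lem:mom}, $S$ is bounded in $L^{12}$, and $\hat f-f$, $\hat B-B$, $\hat T-T$ are $O_{L^{12}}(\eps)$ at sample points. Also, $\hat\kappa_2$, $\hat E|B|^3$ and $\hat E|T|^2$ are within $O_{L^4}(\eps)$ of their population values. By Markov's inequality, outside an event of probability $O(n^{-3/2})$ we have $\|\hat f-f\|_{12}\le1$ and all the stated bounds except that on $\|\hat f\|_5$.

It remains to bound $\hat E|f|^5$. On the event just constructed, \eqref{eq:sup} and Assumption \ref{a:tail} give $\|f\|_\infty^5\le Cn$. So $|f(X_i)|^5$ equals $Y_i=\min\{|f(X_i)|^5,Cn\}$ for every $i$. The inequality of \citet{Ben} implies that independent variables $Y_i\in[0,c]$ with total variance at most $v$ satisfy
\[
P\Big(\sum_i(Y_i-EY_i)\ge t\Big)\le\Big(\frac{ev}{ct}\Big)^{t/c}.
\]
Taking $c=Cn$, $t=2c$ and $v=nEf^{10}$ shows that $n^{-1}\sum_iY_i\le E|f|^5+2C$ with probability $1-O(n^{-2})$.
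\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
By Fourier inversion it suffices to take $\ell(z)=e^{\theta z}$ with $\theta$ imaginary, allowing the implied constants to grow polynomially in $|\theta|$. Let $\chi=Ee^{\eps\theta f(X_1)}$. For $|\theta|\le n^{1/6}$,
\[
n\log\chi=\tfrac12\theta^2+\tfrac\eps6\gamma\theta^3+\tfrac{\eps^2}{24}(\mu_4-3)\theta^4+O(\eps^3|\theta|^5),
\]
and exponentiating gives (i). For larger $|\theta|$, (i) is trivial because $\eps^3|\theta|^9\ge1$. In particular $\chi^{n-k}=e^{\theta^2/2}+O(\eps)$ for fixed $k$.

For reduced $K$ we have $K[G^j]=\eps^j\sum K(X_{i_1},\dots,X_{i_j})$. Group the terms by the partition $\pi$ of the arguments into blocks of equal indices. A partition with $k$ blocks contributes
\[
\eps^j\,n(n-1)\cdots(n-k+1)\,\chi^{n-k}\,E\Big[K_\pi(X_1,\dots,X_k)\prod_{i=1}^ke^{\eps\theta f(X_i)}\Big]
\]
to $E[K[G^j]e^{\theta Z}]$, where $K_\pi$ is $K$ with the arguments in each block identified. Because $K$ is reduced, the exponential of a singleton block may be replaced by $e^{\eps\theta f}-1-\eps\theta f$. This is $O(\eps^2f^2)$, and more precisely $\frac12\eps^2\theta^2f^2+O(\eps^3|f|^3)$. So a singleton carries a net factor $O(\eps)$, while a block of size $s\ge2$ carries $O(\eps^{s-2})$. Only pairings contribute at order one, which proves (ii). A single singleton gives (iii).

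For (iv), the partition into two singletons contributes $O(\eps^2)$. After subtracting $\chi^n\tr K$, the diagonal contributes
\[
\chi^{n-1}E\big[\{K(X_1,X_1)-\tr K\}e^{\eps\theta f(X_1)}\big]=\eps\theta e^{\theta^2/2}E[f(X_1)K(X_1,X_1)]+O(\eps^2).\qedhere
\]
\end{proof}

\end{document}
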